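# ONE-DIMENSIONAL SELF-CONCORDANCE SUFFICES ON SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian Dikin exploration has been built on barriers whose third derivative is bounded only along geodesics. We ask whether this one-dimensional condition controls how the whole Dikin ellipsoid moves. On every locally symmetric space it does: it implies full trilinear self-concordance up to an absolute constant. The constant is independent of the dimension, the curvature, the domain, and the barrier parameter. The proof shows that the curvature tensor is itself bounded in the local norm of the function. Hessian stability under parallel transport and quadratic convergence of Newton's method follow. On Hadamard symmetric spaces, small Dikin balls are geodesically convex, and so are mirror steps with logarithmic surrogates, uniformly up to the boundary. Symmetry cannot be dropped. An arbitrarily small perturbation of hyperbolic 3-space contains a convex half-ball that has a barrier along geodesics but no fully self-concordant barrier.

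## 1 INTRODUCTION

Interior-point methods and barrier-based bandit algorithms rely on the stability of Dikin ellipsoids (Nesterov & Nemirovski, 1994; Saha & Tewari, 2011; Abernethy et al., 2012). In Euclidean space this stability follows from a condition on lines. The third derivative is a symmetric tensor, so bounding its diagonal bounds all of it.

On a curved manifold the third covariant derivative is not symmetric, and two definitions are in use. The *diagonal* definition bounds $\nabla^3R[u,u,u]$ and is checked by differentiating along one geodesic. The *full* definition bounds $\nabla^3R[a,b,c]$. Hirai et al. (2023) use the full definition to compare Hessians at different points and to prove quadratic convergence of Newton's method.

Anonymous (2027) uses the diagonal definition for bandit optimization, with an exploration ellipsoid that moves with the iterate. That analysis compares local norms by assuming that all iterates stay in a compact interior set. It avoids both Hessian transport and convexity of the surrogates $\langle g,\mathrm{Log}_x(\cdot)\rangle$. We ask whether the diagonal definition already supplies these properties, with constants that survive at the boundary.

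No pointwise argument can show this. The asymmetric part of $\nabla^3R$ is the gradient of $R$ applied to the curvature tensor. At a single point, the gradient can be prescribed independently of the Hessian and of the diagonal third derivative. A curvature bound in the Riemannian metric does not help directly either, since Dikin ellipsoids become arbitrarily eccentric near the boundary. We therefore compare neighboring geodesics, and we bound the curvature in the Dikin norm itself.

**Contributions.**

**(1) Equivalence of the two definitions.** On locally symmetric spaces, diagonal self-concordance bounds the curvature in the local norm and implies full self-concordance, with absolute constants (Theorem 1). This covers positive definite matrices, hyperbolic spaces, spheres, Grassmannians, and their products with Euclidean space.

**(2) Dikin geometry without compact interiority.** We obtain Hessian transport and quadratic Newton convergence under the diagonal definition (Corollary 1). On Hadamard symmetric spaces we also obtain convexity of small Dikin balls and of regularized logarithmic surrogates (Corollary 2).

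**(3) Separation without symmetry.** The two definitions can disagree on whether a domain has a barrier at all, even when the curvature is arbitrarily close to $-1$ (Theorem 2).

Appendix B compares these results with earlier work.

## 2 PROBLEM SETUP

Let $\mathcal M$ be a complete Riemannian manifold with curvature tensor $\mathsf K(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$. The Jacobi operator and its polarization are

$$J_ub=\mathsf K(b,u)u,\qquad J_{u,v}b=\mathsf K(b,u)v+\mathsf K(b,v)u .$$

The Bianchi identity gives $3\mathsf K(a,b)c=J_{b,c}a-J_{a,c}b$. Bounds on $J$ therefore pass to $\mathsf K$ up to an absolute factor.

**Assumption 1 (Admissible function).** *The set $\Omega\subset\mathcal M$ is open, $R\in C^3(\Omega)$ has positive definite Hessian, and $R(x)\to\infty$ as $x$ tends to any point of $\partial\Omega$.*

Write $\|u\|_{R,x}^2=\nabla^2R(x)[u,u]$, with dual norm $\|\cdot\|_{R,x}^*$, and put $\nabla^3R[a,b,c]=(\nabla_a\nabla^2R)[b,c]$. The Dikin ball is

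$$\mathcal D_R(x,r)=\{\mathrm{Exp}_xu:\|u\|_{R,x}\le r\}.$$

**Assumption 2 (Local symmetry).** *$\nabla\mathsf K=0$.*

We always identify tangent spaces along a geodesic by parallel transport. Under Assumption 2 the tensor $\mathsf K$ is then constant. With

$$\mathcal C(\lambda)=\sum_{k\ge0}\frac{\lambda^k}{(2k)!},\qquad \mathcal S(\lambda)=\sum_{k\ge0}\frac{\lambda^k}{(2k+1)!},$$

the Jacobi equation gives

$$(d\,\mathrm{Exp}_x)_z=\mathcal S(-J_z).\tag{1}$$

Assumption 2 also implies that each operator $\mathsf K(a,b)$ acts as a derivation of the trilinear map $\mathsf K$ (Helgason, 1978, Chapter IV). Unless stated otherwise, $C$ and $O(\cdot)$ involve absolute constants only.

## 3 SELF-CONCORDANT GEOMETRY

**Definition 1.** *An admissible $R$ is diagonally self-concordant with constant $\eta$ if*

$$|\nabla^3R[u,u,u]|\le2\eta\|u\|_{R,x}^3\tag{$\mathrm D_\eta$}$$

*for all $x,u$. It is fully self-concordant with constant $\sigma$ if*

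$$|\nabla^3R[a,b,c]|\le2\sigma\|a\|_{R,x}\|b\|_{R,x}\|c\|_{R,x}\tag{$\mathrm F_\sigma$}$$

*for all $x,a,b,c$. In either case it is a barrier with parameter $\nu$ if also $|dR[u]|\le\sqrt\nu\,\|u\|_{R,x}$.*

The barriers of Anonymous (2027) satisfy $(\mathrm D_1)$, and those of Hirai et al. (2023) satisfy $(\mathrm F_1)$. Multiplying $R$ by $\mu^2$ divides $\eta$ and $\sigma$ by $\mu$ and multiplies $\nu$ by $\mu^2$. The next two lemmas are standard and do not need symmetry.

**Lemma 1 (Control along one geodesic).** *Let $F$ satisfy $(\mathrm D_\eta)$, and put $\gamma(t)=\mathrm{Exp}_x(tu)$ and $r=\|u\|_{F,x}$. If $\eta r|t|<1$, then $\gamma(t)\in\Omega$ and*

$$\frac r{1+\eta r|t|}\le\|\dot\gamma(t)\|_{F,\gamma(t)}\le\frac r{1-\eta r|t|}.$$

*Proof.* For $u\ne0$, the function $((F\circ\gamma)'')^{-1/2}$ is $\eta$-Lipschitz while $\gamma$ stays in $\Omega$. This gives the bounds. They keep $F\circ\gamma$ locally bounded, so $\gamma$ cannot reach $\partial\Omega$. □

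**Lemma 2 (Asymmetry of the third derivative).** *Let $\Sigma$ be the symmetrization of $\nabla^3F$. Then*

$$\begin{aligned}\nabla^3F[u,u,v]&=\Sigma(u,u,v)+\tfrac13\,dF[J_uv],\\ \nabla^3F[v,u,u]&=\Sigma(u,u,v)-\tfrac23\,dF[J_uv].\end{aligned}\tag{2}$$

*Under $(\mathrm D_\eta)$, also $|\Sigma(a,b,c)|\le2\eta\|a\|_{F,x}\|b\|_{F,x}\|c\|_{F,x}$.*

*Proof.* The Ricci identity reads $\nabla^3F[v,u,u]-\nabla^3F[u,u,v]=-dF[J_uv]$. Combine it with $3\Sigma(u,u,v)=\nabla^3F[v,u,u]+2\nabla^3F[u,u,v]$. For the last claim, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). □

## 4 CURVATURE IN THE LOCAL NORM

By (2), we must bound $dR[J_uv]$. If this quantity or the curvature is large in the local norm, rescaling gives a function with a very small constant $\eta$. The next three propositions describe that situation.

They assume local symmetry. In the first two, $F$ satisfies $(\mathrm D_\eta)$ with $0<\eta\le1/100$, and we write $\theta=dF$ and $H=\nabla^2F$.

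**Definition 2 (Controlled point).** *A point $y\in\Omega$, together with an arbitrary Euclidean norm $|\cdot|$ on $T_y\mathcal M$, is $L$-controlled if for all $u,v$,*

$$H_y(v,v)\le L|v|^2,\qquad|\theta_y(J_uv)|\le L|u|^2|v|,\qquad|J_uv|\le|u|^2|v|.$$

This requires no lower bound on $H_y$ and no bound on $\theta_y$ itself.

**Proposition 1 (Propagation).** *Let $y$ be $L$-controlled with $L\le3$, and let $|a|\le1$. For $0\le t\le2$, the point $\mathrm{Exp}_y(ta)$ lies in $\Omega$ and is $Le^t$-controlled for the transported norm.*

**Proposition 2 (Two approximate identities).** *At every $3$-controlled point $y$,*

$$|H_y(u,J_ub)|\le C\eta^{1/3}|u|^3|b|,\qquad|\theta_y(J_u^2b)|\le C\eta^{1/3}|u|^4|b|.$$

**Proposition 3 (Algebraic rigidity).** *Let $(\cdot,\cdot)$ be any inner product on $T_x\mathcal M$, with norm $|\cdot|$. Suppose that for all $u,b$,*

$$|J_ub|\le|u|^2|b|,\qquad|(u,J_ub)|\le\delta|u|^3|b|,\qquad|J_u^2b|\le\delta|u|^4|b|.$$

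*Then $|J_ub|\le\sqrt{92\delta}\,|u|^2|b|$.*

The operator $J_u$ need not be self-adjoint for this inner product, so the conclusion does not follow from the spectral theorem.

**Theorem 1 (Diagonal implies full).** *There is an absolute constant $C_\star$ with the following property. Under Assumptions 1 and 2, if $R$ satisfies $(\mathrm D_1)$, then for all $x\in\Omega$ and $u,v\in T_x\mathcal M$,*

$$\|J_uv\|_{R,x}\le C_\star^2\|u\|_{R,x}^2\|v\|_{R,x},\qquad|dR[J_uv]|\le C_\star\|u\|_{R,x}^2\|v\|_{R,x}.\tag{3}$$

*Consequently $R$ satisfies $(\mathrm F_\sigma)$ with $\sigma=1+C_\star/3$. If $R$ is a barrier with parameter $\nu$, then $\sigma^2R$ is a barrier satisfying $(\mathrm F_1)$ with parameter $\sigma^2\nu$.*

**Corollary 1 (Hessian transport and Newton steps).** *In the setting of Theorem 1, let $y=\mathrm{Exp}_xu$ with $r=\|u\|_{R,x}<1$. Under parallel transport,*

$$(1-r)^{2\sigma}\,\nabla^2R(x)\preceq\nabla^2R(y)\preceq(1-r)^{-2\sigma}\,\nabla^2R(x).$$

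*If $\lambda=\|dR_x\|_{R,x}^*<1/\sigma$, the Newton iterate $x_+=\mathrm{Exp}_x(-\nabla^2R(x)^{-1}dR_x)$ satisfies*

$$\|dR_{x_+}\|_{R,x_+}^*\le\frac{\sigma\lambda^2}{(1-\sigma\lambda)^2}.$$

**Corollary 2 (Dikin balls and logarithmic surrogates).** *Suppose in addition that $\mathcal M$ is Hadamard. There is an absolute $r_0>0$ such that the following hold for every $x\in\Omega$ and $r\le r_0$.*

1. *The ball $\mathcal D_R(x,r)$ is geodesically convex.*
2. *For $g\in T_x^*\mathcal M$, the surrogate $h(y)=g[\mathrm{Log}_xy]$ satisfies $|\nabla^2h(y)[v,v]|\le Cr\|g\|_{R,x}^*\|v\|_{R,y}^2$ on this ball.*
3. *If $\|g\|_{R,x}^*\le1$, the mirror objective $h(y)+R(y)-dR_x[\mathrm{Log}_xy]$ has Hessian between $\frac12\nabla^2R$ and $\frac32\nabla^2R$ on this ball.*

*Proof sketch of Theorem 1.* Suppose (3) needs a large constant at $x$. Rescale so that the larger of its two ratios equals one and $\eta$ is small. Along each ray from $x$, the gradient solves a linear equation with constant coefficients, up to a small error. These radial solutions must fit together into the differential of one function, which yields Proposition 2.

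Applying that proposition at two points shows that $J_u^2$ is small. Proposition 3 then shows that $J_u$ is small, so the second ratio in (3) equals one. By (2), some diagonal entry of the Hessian now decreases at a nearly constant rate until it becomes negative, which is impossible. Appendix A gives the details. □

Table 1: The steps in the proof of Theorem 1.

| Conclusion | Mechanism | Use of symmetry |
|---|---|---|
| Upper bounds persist along rays | Grönwall's inequality | $\mathsf K$ is constant |
| $H(u,J_ub)$ and $\theta(J_u^2b)$ are small | Integration across rays | Formula (1) |
| $J_u^2$ is small | Comparison of two base points | $J_u^2b$ is parallel |
| $J_u$ is small | Polarization | Derivation identity |
| $\theta(J_uv)$ cannot have size one | Positivity of $H$ | $J_uv$ is parallel |

**Remark 1.** One cannot take $\sigma=1$. The constants for the hyperbolic squared distance recorded by Hirai et al. (2023, Section 1.3) force $\sigma\ge\sqrt{27/16}$.

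**Remark 2.** The spectral radius of $J_u$ is at most its operator norm for any vector norm. On positive definite matrices with the affine-invariant metric, $J_U=-\frac14[U,[U,\cdot\,]]$ at the identity. Hence (3) gives $\mathrm{cond}(X^{-1/2}YX^{-1/2})\le e^{2C_\star}$ for all $Y\in\mathcal D_R(X,1)$, whatever the function and its domain.

## 5 SEPARATION WITHOUT SYMMETRY

Some geometric hypothesis is needed even on surfaces. Give $\mathbb R^2$ the metric $dr^2+\frac{r^2}{1+r^2}d\vartheta^2$, and let $F=r^2/2$. Along a unit-speed geodesic with angular momentum $\ell$, we have $\dot r^2=1-\ell^2-\ell^2/r^2$ and $\ddot r=\ell^2/r^3$. Thus $F''=1-\ell^2>0$ is constant, and every positive multiple of $F$ satisfies $(\mathrm D_1)$. The curvature is $3/(1+r^2)^2$, so $\nabla^3F\ne0$ by (2). The best constant $\sigma$ for $\epsilon F$ therefore diverges as $\epsilon\to0$.

The next theorem is stronger, because neither rescaling nor replacing the barrier removes the gap.

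**Theorem 2 (A domain that separates the definitions).** *There are Hadamard metrics on $\mathbb H^3$, equal to the hyperbolic metric outside a fixed ball and arbitrarily close to it in $C^\infty$, with the following property. For some point $o$ and unit vector $e_3\in T_o\mathcal M$, the half-ball*

$$\Omega=\{x:\ d(o,x)<1,\ \langle e_3,\mathrm{Log}_ox\rangle>0\}$$

*is geodesically convex and has a barrier satisfying $(\mathrm D_1)$. It has no barrier satisfying $(\mathrm F_\sigma)$, for any finite $\sigma$ and $\nu$.*

The face of this half-ball contains the geodesics through $o$ tangent to it, but it curves in the angular direction. Full self-concordance would carry a long Dikin axis from points near $o$ to points where it no longer fits. The proof is in Appendix A.4.

## 6 LIMITATIONS AND CONCLUSION

The proof of Theorem 1 is effective, but its constant is large and we have not optimized it. It does not cover homogeneous spaces that are not locally symmetric, such as general Stiefel manifolds. Corollary 2 concerns points within a Dikin ball. It does not handle distant comparators, and we claim no new regret bound.

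On symmetric spaces, a scalar inequality along geodesics certifies the hypothesis of the full interior-point theory, at the cost of an absolute factor. On general Hadamard manifolds, the two definitions admit different classes of domains.

## A PROOFS

### A.1 Local Geometric Estimates

*Proof of Proposition 1.* Since $\|a\|_{F,y}\le\sqrt3$, Lemma 1 keeps the geodesic in $\Omega$ for $t\le2$, with local speed at most $2$. Let $\theta_t,H_t$ be the transported gradient and Hessian, and put

$$h(t)=\max_{|v|=1}H_t(v,v),\qquad k(t)=\max_{|u|=|v|=1}|\theta_t(J_uv)|.$$

The curvature tensor is constant, so the third condition of Definition 2 persists. By (2),

$$\frac d{dt}H_t(v,v)=\Sigma_t(a,v,v)-\tfrac23\theta_t(J_va),\qquad\frac d{dt}\theta_t(J_uv)=H_t(a,J_uv).\tag{4}$$

Hence $h(t)\le L+\int_0^t(4\eta h+\frac23k)$ and $k(t)\le L+\int_0^th$. As $4\eta+\frac23<1$, Grönwall's inequality gives $\max\{h(t),k(t)\}\le Le^t$. □

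*Proof of Proposition 2.* For $|z|\le1$ define

$$\psi(z)=F(\mathrm{Exp}_yz)-F(y)-\theta_y(z)-\tfrac12H_y(z,z).$$

Along $\mathrm{Exp}_y(tz)$, $0\le t\le1$, Proposition 1 gives $H_t(v,v)\le9|v|^2$. Taylor's theorem and $(\mathrm D_\eta)$ then give

$$|\psi(z)|\le9\eta|z|^3.\tag{5}$$

**Step 1: the gradient along a ray.** On this geodesic $\theta_t'=H_t(z,\cdot)$. By Lemma 2,

$$\theta_t''=\tfrac13\,\theta_t\circ J_z+e_t,\qquad|e_t(b)|\le54\eta|z|^2|b|.$$

Variation of constants yields

$$\theta_1(b)=\theta_y\big(\mathcal C(J_z/3)b\big)+H_y\big(z,\mathcal S(J_z/3)b\big)+\int_0^1(1-t)\,e_t\big(\mathcal S((1-t)^2J_z/3)b\big)\,dt.$$

The integral is $O(\eta|z|^2|b|)$, because $J_z$ has operator norm at most one. Using (1),

$$d\psi_z(b)=H_y\big(z,p(J_z)b\big)+\theta_y\big(q(J_z)b\big)+O(\eta|z|^2|b|),\tag{6}$$

where $p$ and $q$ are the entire functions

$$\begin{aligned}p(\lambda)&=\mathcal S(\lambda/3)\mathcal S(-\lambda)-1=-\tfrac19\lambda+\cdots,\\ q(\lambda)&=\mathcal C(\lambda/3)\mathcal S(-\lambda)-1=-\tfrac2{135}\lambda^2+\cdots.\end{aligned}$$

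The linear coefficient of $q$ vanishes, and its quadratic coefficient is $\frac1{216}-\frac1{36}+\frac1{120}$. The first term in (6) is odd in $z$, and the second is even.

**Step 2: integration across rays.** Fix unit vectors $u,b$. Put $\varepsilon=\eta^{1/3}$ and

$$z(\xi)=\tau(u+\xi b),\qquad0\le\xi\le\varepsilon,\qquad\tau=\pm\sqrt\varepsilon.$$

Then $|z(\xi)|\le2|\tau|\le1$. By (5), the average of $d\psi_{z(\xi)}(b)$ over $\xi$ is

$$\frac{\psi(z(\varepsilon))-\psi(z(0))}{\tau\varepsilon}=O(\eta\tau^2/\varepsilon)=O(\varepsilon^3).$$

Insert (6), and add and subtract the results for the two signs of $\tau$. By parity, each of the two main terms in (6) has average $O(\varepsilon^3)$.

**Step 3: leading coefficients.** Definition 2 gives, for every $k\ge1$,

$$|H_y(z,J_z^kb)|\le3|z|^{2k+1},\qquad|\theta_y(J_z^kb)|\le3|z|^{2k}.$$

These bounds control the tails of both series. They also bound the polynomials $H_y(u+\xi b,J_{u+\xi b}b)$ and $\theta_y(J_{u+\xi b}^2b)$ by absolute constants for $|\xi|\le1$. The polynomials have degree at most four, so their coefficients are $O(1)$. Uniformly for $0\le\xi\le\varepsilon$, the two main terms in (6) therefore equal

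$$\tau^3\left[-\tfrac19H_y(u,J_ub)+O(\varepsilon)\right]\quad\text{and}\quad\tau^4\left[-\tfrac2{135}\theta_y(J_u^2b)+O(\varepsilon)\right].$$

Compare with Step 2, and divide by $|\tau|^3=\varepsilon^{3/2}$ and $\tau^4=\varepsilon^2$ respectively. Both $H_y(u,J_ub)$ and $\theta_y(J_u^2b)$ are $O(\varepsilon)$. □

*Proof of Proposition 3.* Fix unit vectors $u,b$, and put

$$w=J_ub,\qquad v=J_uJ_bu,\qquad D=\mathsf K(b,u).$$

Then $|w|\le1$, $Du=w$, and $Db=-J_bu$. Applying the derivation $D$ to $w=\mathsf K(b,u)u$ gives

$$Dw=J_u(Db)+\mathsf K(b,w)u+Dw.$$

Thus $\mathsf K(b,w)u=v$, and the Bianchi identity gives $\mathsf K(w,u)b=Dw-v$. It follows that

$$J_{u,w}b=Dw+v,\qquad J_{u,b}w=Dw-2v,\qquad J_uJ_{u,b}b=-v.$$

Consider the polynomials

$$P(\xi)=(u+\xi w,\,J_{u+\xi w}b),\qquad Q(\xi)=(u,\,J_{u+\xi b}^2b).$$

The preceding formulas give $P'(0)=|w|^2+(u,Dw+v)$ and $Q'(0)=(u,Dw-3v)$. Therefore

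$$|w|^2=P'(0)-Q'(0)-4\,(u,J_uJ_bu).$$

On $[-1,1]$, the cubic $P$ is bounded by $8\delta$ and the quartic $Q$ by $16\delta$. Bernstein's inequality gives $|P'(0)|\le24\delta$ and $|Q'(0)|\le64\delta$. Finally $|(u,J_uJ_bu)|\le\delta|J_bu|\le\delta$. Hence $|w|^2\le92\delta$. □

### A.2 Proof of the Equivalence Theorem

*Proof of Theorem 1.* Fix $x\in\Omega$. Let $\mu$ be the least constant for which both inequalities in (3) hold at $x$. We bound $\mu$, and may assume $\mu\ge100$. Set

$$\eta=1/\mu,\qquad F=\mu^2R,\qquad|\cdot|=\|\cdot\|_{F,x}.$$

Then $F$ satisfies $(\mathrm D_\eta)$. The numbers

$$A=\max_{|u|=|v|=1}|\theta_x(J_uv)|,\qquad B=\max_{|u|=|v|=1}|J_uv|$$

satisfy $\max\{A,B\}=1$. In particular, $x$ is $1$-controlled.

**Step 1: $J_u^2$ is small.** Take unit $u,b$ with $z=J_u^2b\ne0$, and follow the geodesic from $x$ with velocity $a=z/|z|$. By Proposition 1, its points at times $0$ and $1$ are $3$-controlled. Proposition 2 gives $|\theta_0(z)|+|\theta_1(z)|\le C\eta^{1/3}$. On the other hand, Lemma 1 gives

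$$\theta_1(z)-\theta_0(z)=|z|\int_0^1H_t(a,a)\,dt\ge\frac{|z|}{(1+\eta)^2}.$$

Thus $|J_u^2b|\le C\eta^{1/3}$.

**Step 2: $J_u$ is small.** Apply Proposition 3 to the inner product $H_x$. By Step 1 and the first estimate of Proposition 2, its hypotheses hold with $\delta=C\eta^{1/3}$. Hence $B\le C\eta^{1/6}$. If $\eta$ is below an absolute threshold, then $B<1$, and so $A=1$.

**Step 3: the Hessian loses positivity.** Choose unit $a,v$ with $\theta_x(J_va)=1$. Follow $\mathrm{Exp}_x(ta)$ for $0\le t\le2$. Proposition 1 keeps this geodesic in $\Omega$ and gives $H_t\le e^2|\cdot|^2$. The second equation in (4) yields $\theta_t(J_va)=1+O(B)$. The first then yields

$$H_2(v,v)=1-\tfrac43+O(\eta+B)=-\tfrac13+O(\eta^{1/6}).$$

Since $H_2$ is positive definite, $\eta$ is bounded below by an absolute constant. This proves (3).

By (2) and (3), $|\nabla^3R[a,v,v]|\le(2+\frac23C_\star)\|a\|_{R,x}\|v\|_{R,x}^2$. The form $\nabla^3R[a,\cdot,\cdot]$ is symmetric, so $(\mathrm F_\sigma)$ follows. The barrier statement follows by scaling. □

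### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* Let $H_t$ be the Hessian of $R$ along $\mathrm{Exp}_x(tu)$. Theorem 1 and Lemma 1 give

$$\left|\frac d{dt}\log H_t(v,v)\right|\le\frac{2\sigma r}{1-rt}.$$

Integration proves the first claim.

The rest is the usual Newton argument, as in Hirai et al. (2023). For the Newton direction $u$, we have $r=\lambda$ and $dR_{x_+}=\int_0^1(H_t-H_0)(u,\cdot)\,dt$. Since $(1-t\lambda)^\sigma\ge1-\sigma t\lambda$, the dual norm of this covector at $x$ is at most

$$\lambda\int_0^1\big((1-\sigma t\lambda)^{-2}-1\big)\,dt=\frac{\sigma\lambda^2}{1-\sigma\lambda}.$$

Passing to the dual norm at $x_+$ costs a factor of at most $(1-\sigma\lambda)^{-1}$. □

*Proof of Corollary 2.* Let $c(\tau)=\mathrm{Exp}_xz(\tau)$ be a geodesic, and write $\|\cdot\|=\|\cdot\|_{R,x}$. In the radially parallel frame, its velocity is $w=\mathcal S(-J_z)\dot z$.

A radially parallel field $W$ on the surface $\mathrm{Exp}_x(tz(\tau))$ satisfies $\nabla_t\nabla_\tau W=\mathsf K(\partial_t,\partial_\tau)W$. Integrating in $t$ gives the connection in this frame, and the geodesic equation becomes

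$$\ddot z=-\big(\mathcal S(-J_z)-I\big)\ddot z-\Big(\frac d{d\tau}\mathcal S(-J_z)\Big)\dot z-\int_0^1\mathsf K\big(z,\,t\,\mathcal S(-t^2J_z)\dot z\big)w\,dt.$$

Each term on the right is a convergent sum or integral of values of $\mathsf K$. Both estimates in (3) therefore apply. For $\|z\|\le1$ they give

$$\|\ddot z\|+|dR_x[\ddot z]|\le C\big(\|z\|^2\|\ddot z\|+\|z\|\|\dot z\|^2\big).$$

If $\|z\|\le2r_0$ and $r_0$ is small, the first term on the right can be absorbed:

$$\|\ddot z\|+|dR_x[\ddot z]|\le C\|z\|\|\dot z\|^2.\tag{7}$$

By (3) and Corollary 1, $\|\dot c\|_{R,c}=(1+O(\|z\|))\|\dot z\|$. Since $(h\circ c)''=g[\ddot z]$, claim 2 follows from (7). The second derivative of the mirror objective is $\|\dot c\|_{R,c}^2+g[\ddot z]-dR_x[\ddot z]$, which gives claim 3 after decreasing $r_0$.

Finally, (7) gives $(\|z\|^2)''\ge(2-C\|z\|^2)\|\dot z\|^2\ge0$ in $\mathcal D_R(x,2r_0)$. Consider the pairs of points of $\mathcal D_R(x,r)$ whose joining geodesic stays in $\mathcal D_R(x,r)$. This set is nonempty and closed. It is also relatively open, since nearby geodesics lie in $\mathcal D_R(x,2r_0)$, where $\|z\|^2$ is convex. As $\mathcal D_R(x,r)^2$ is connected, claim 1 follows. □

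### A.4 Proof of the Separation Theorem

*Proof of Theorem 2.* **Step 1: the metric.** Use the hyperboloid $x_0^2-x_1^2-x_2^2-x_3^2=1$, $x_0>0$, with its metric $g_0$. Put

$$o=(1,0,0,0),\qquad\rho=d_{g_0}(o,\cdot),\qquad s=x_3,\qquad Z=x_1\partial_2-x_2\partial_1.$$

Then $\nabla_0^2s=s\,g_0$ and $|ds|_0^2=1+s^2$. The field $Z$ generates rotations preserving $s$ and $\rho$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define a metric $g$ by its dual norm:

$$|p|^2=|p|_0^2+2\epsilon\,\chi(\rho)\,s\,p(Z)^2.$$

As $\epsilon\downarrow0$, this compactly supported perturbation tends to zero in $C^\infty$. For small $\epsilon>0$ the metric is therefore complete and negatively curved, hence Hadamard.

Geodesics are the trajectories of the Hamiltonian $|p|^2/2$, and the angular momentum $\ell=p(Z)=g(\dot\gamma,Z)$ is conserved. The perturbation is quadratic in $\ell$, so trajectories with $\ell=0$ are hyperbolic geodesics. These include all geodesics meeting the axis $x_1=x_2=0$, on which $g=g_0$. In particular $\mathrm{Exp}_o$ is unchanged. With $e_i=\partial_i$, we get $\Omega=\{\rho<1,\ s>0\}$.

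In $\{\rho<2\}$, Hamilton's equations and rotation invariance give $\dot s=\langle p,ds\rangle_0$ and $\ddot s=s|p|_0^2-\epsilon\ell^2|ds|_0^2$. At unit speed $|p|_0^2=1-2\epsilon s\ell^2$, so

$$\ddot s=s-\epsilon\ell^2(1+3s^2).\tag{8}$$

The unit ball is convex, and $\ddot s\le s$ along its geodesics. By the maximum principle, $s$ dominates the solution of $\ddot y=y$ with the same endpoint values. That solution is positive when both values are positive, so $\Omega$ is convex.

**Step 2: a diagonal barrier.** Put $k=1-\rho^2$ and $f=-\log s-\log k$. Along a unit-speed geodesic in $\Omega$, define

$$a=\frac{\dot s}s,\qquad b=\frac{\dot k}k,\qquad q=\frac{\epsilon\ell^2(1+3s^2)}s,\qquad n=-\frac{\ddot k}k.$$

Here $q\ge0$, and Hessian comparison gives $n\ge2/k\ge2$. By (8),

$$\begin{aligned}f'&=-a-b,\\ f''&=a^2+b^2+q+n-1\ \ge\ a^2+b^2+q+n/2,\\ f'''&=a(2+6\epsilon\ell^2s-3q)-2a^3-3bn-2b^3-\dddot k/k.\end{aligned}$$

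The quantities $\ell$, $s$, and $\dddot k$ are bounded over unit-speed geodesics in the closed unit ball. Also $f''\ge1/k\ge1$. Hence $(f')^2\le2f''$ and $|f'''|\le2\Lambda(f'')^{3/2}$ for some finite $\Lambda$. The function $\Lambda^2f$ is therefore a barrier satisfying $(\mathrm D_1)$, with parameter $2\Lambda^2$.

**Step 3: no full barrier.** Suppose one exists. After scaling, we have a barrier $F$ satisfying $(\mathrm F_1)$ with some parameter $\nu$. We first claim that

$$\gamma\big([-\tfrac12,\tfrac12]\big)\subset\Omega\quad\Longrightarrow\quad\|\dot\gamma(0)\|_{F,\gamma(0)}\le N:=8\nu+4\tag{9}$$

for every geodesic $\gamma$. Let $\phi=F\circ\gamma$ and $r=\sqrt{\phi''(0)}$. The gradient bound makes $e^{-\phi/\nu}$ concave. This function is positive, so $|\phi'|\le4\nu$ on $[-\frac14,\frac14]$. By Lemma 1,

$$8\nu\ge\phi'(\tfrac14)-\phi'(0)\ge\int_0^{1/4}\frac{r^2\,dt}{(1+rt)^2}\ge r-4.$$

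This proves (9).

For $0<\tau<1/4$, put $o_\tau=\mathrm{Exp}_o(\tau e_3)$ and

$$\gamma_i(t)=\cosh t\;o_\tau+\sinh t\;e_i,\qquad i=1,2.$$

These curves meet the axis, so they are $g$-geodesics. They lie in $\Omega$ for $|t|\le3/4$, because $s=\sinh\tau\cosh t>0$ and $\rho\le\tau+|t|$. By (9), their local speeds are at most $N$ for $|t|\le1/4$.

Transport $e_2=\dot\gamma_2(0)$ along $\gamma_1$ to a vector $V_\tau$ at $y_\tau=\gamma_1(1/4)$. By $(\mathrm F_1)$, the logarithm of its local norm changes at rate at most $N$. Thus

$$\|V_\tau\|_{F,y_\tau}\le N':=Ne^{N/4}.$$

Lemma 1 gives $\mathrm{Exp}_{y_\tau}(tV_\tau)\in\Omega$ for $|t|<1/N'$. Let $\tau\downarrow0$. Along the limiting geodesic $\mathrm{Exp}_{y_0}(tV_0)$, we have $s\ge0$ near $t=0$ and $s(0)=0$. Hence $\ddot s(0)\ge0$.

The reflection $x_2\mapsto-x_2$ is a $g$-isometry that fixes $\gamma_1$ and reverses $e_2$. It therefore reverses $V_0$, so $V_0$ is a nonzero multiple of $\partial_2$. So is $Z(y_0)=\sinh(1/4)\,\partial_2$. The limiting geodesic thus has $\ell\ne0$, and (8) gives $\ddot s(0)=-\epsilon\ell^2<0$. This is a contradiction. □

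## B RELATED WORK AND POSITIONING

Self-concordance is due to Nesterov & Nemirovski (1994). In their Euclidean setting, the diagonal and full definitions agree by linear algebra. Early work on manifolds, including Jiang et al. (2007), used the diagonal definition.

The closest work is Hirai (2022) and Hirai et al. (2023), which develop the full definition. The latter traces the gap between the definitions to the Ricci identity, and Lemma 2 restates that observation. It proves Hessian stability and quadratic convergence under the full definition, and it distinguishes the two notions by their constants for the hyperbolic squared distance. Criscitiello et al. (2026) prove lower bounds on barrier parameters that hold under either definition, and they treat the diagonal one as the weaker condition. We know of no earlier implication from diagonal to full self-concordance on curved spaces, and of no earlier domain that separates the two kinds of barrier.

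Rescaling to a limiting equation is a standard device in geometric analysis. Here the limiting equation $\nabla^3F[u,u,u]=0$ says that the Hessian is a Killing tensor. Propositions 2 and 3 are quantitative versions of integrability conditions for this equation, proved with only three derivatives of $F$. Both examples in Section 5 use Clairaut's classical conservation of angular momentum.

Kristály et al. (2016) show that affine-type convexity conditions on Hadamard manifolds are very restrictive, and Anonymous (2027) accordingly does not assume that logarithmic surrogates are convex. Corollary 2 bounds their failure of convexity by the Hessian of the barrier.

Table 2: Hypotheses used to compare Hessians at nearby points.

| Work | Space | Third-derivative hypothesis | Comparison constants |
|---|---|---|---|
| Nesterov & Nemirovski (1994) | Euclidean | Diagonal | Absolute |
| Hirai et al. (2023) | Complete manifold | Full | Absolute |
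| Anonymous (2027) | Compact interior region | Diagonal | Depend on the region and the barrier |
| Theorem 1 and Corollary 1 | Locally symmetric | Diagonal | Absolute |
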